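# A FOURTH-ORDER KL BOUND FOR SDE-DPM-2 FROM THE POSTERIOR COVARIANCE ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic two-step samplers SDE-DPM-2 and SDE-DPM-Solver++(2M) use one score evaluation per step, and they are run with far fewer steps than the dimension $d$. We prove a convergence bound that remains informative in this regime. We assume a finite second moment and an $L^2$-accurate score estimate, and use early stopping and a uniform grid in log noise variance. For every step size $h$ below a constant, the discretization error in KL divergence is
$$O\Big(h^4\int\mathbb E\operatorname{tr}(\Sigma_u^2+\Sigma_u^5)\,\frac{du}{u}\Big),$$
where $\Sigma_u$ is the normalized posterior covariance at noise variance $u$. This is the bound for data prediction. For score prediction, with a specified first step, $d$ is added to the integrand. Consequently, $\tilde O(d^{1/4}/\sqrt\epsilon)$ steps give discretization error $\epsilon^2$ for every finite mixture of log-concave distributions, with polylogarithmic dependence on the number of components. If the normalized score Jacobian is at most $L$ with high probability, $\tilde O(d^{1/4}L^{3/4}/\sqrt\epsilon)$ steps suffice. On the same grids, Gaussian examples show that the powers of $d$ and $\epsilon$ are sharp for these samplers, and that the first-order exponential integrator needs $\Omega(\sqrt d/\epsilon)$ steps.

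## 1 INTRODUCTION

A diffusion model adds Gaussian noise to data and generates samples by reversing this process with a learned score (Ho et al., 2020; Song et al., 2021). Its cost is the number of score evaluations. The second-order stochastic solvers of Lu et al. (2022) reduce this cost by reusing the previous evaluation, which is kept in a buffer.

Consider the number of steps needed for KL divergence $\epsilon^2$, or total variation $\epsilon$. For first-order samplers it has been reduced from $\tilde O(d/\epsilon^2)$ (Benton et al., 2024) to $\tilde O(d/\epsilon)$ (Li & Yan, 2025; Jain & Zhang, 2025). Second-order samplers with several evaluations per step achieve $\tilde O(d^{5/4}/\sqrt\epsilon)$ (Li & Cai, 2024) and $\tilde O(d/\sqrt\epsilon)$ (Jain & Yin, 2026). Rejection sampling gives polylogarithmic dependence on $\epsilon$ (Chen et al., 2026).

When the score error is comparable to $\epsilon$, nearly $d$ evaluations are necessary in the worst case (Wang & Zhang, 2026). A smaller bound must therefore depend on the data. Under high-probability Lipschitz conditions, the known powers of $d$ are $1/2$ for DDPM (Jiao et al., 2025) and $1/3$ for a randomized midpoint method (Jiao & Li, 2024).

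Our starting point is Anonymous (2024), which gives a KL bound of order $d^3/N^2$ for $N$ steps of SDE-DPM-2. That analysis replaces the buffer by derivatives of the estimated score. It assumes that these derivatives are accurate and that second derivatives of the true score are bounded. The paper observes faster convergence in experiments, and it leaves open whether its assumptions hold beyond Gaussian mixtures. Pathwise accuracy cannot explain a faster rate, because the buffered solver has strong order one (Jiao et al., 2026).

**Our Contributions.** All results use early stopping, a geometric noise grid, and a step size below a constant that does not depend on $d$ or on the data.

1. We bound the KL error of the buffered solvers by $h^4$ times an integral of $\mathbb E\operatorname{tr}(\Sigma_u^2+\Sigma_u^5)$, with an extra $d$ for score prediction (Theorem 3.1). Only a second moment and $L^2$ score accuracy are assumed.

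2. We deduce the complexity $\tilde O(d^{1/4}/\sqrt\epsilon)$ for finite mixtures of log-concave distributions, and $\tilde O(d^{1/4}L^{3/4}/\sqrt\epsilon)$ under the Lipschitz condition of Jiao et al. (2025) (Corollary 3.2). We know of no earlier bound with so small a power of $d$ for either class under $L^2$ score error.

3. We prove that the powers of $d$ and $\epsilon$ are sharp for these solvers. The exponential integrator (EI) and the RK-2 scheme of Anonymous (2024) need $\Omega(\sqrt d/\epsilon)$ steps (Theorem 3.3). The buffer thus gives a quadratic speed-up in both parameters.

Section 2 defines the samplers and Section 3 states the results. Section 4 outlines the proof, Section 5 treats the variance preserving form, and Section 6 concludes. The appendices contain the remaining proofs.

## 2 PRELIMINARY

### 2.1 FORWARD PROCESS

Let $Y\sim\mu$ be the data in $\mathbb R^d$. Let $p_u$ be the density of $Y+\sqrt u\,\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $Y$. The score, the denoiser and the normalized posterior covariance are
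$$s_u=\nabla\log p_u,\qquad D_u(x)=x+us_u(x)=\mathbb E[Y\mid x],\qquad \Sigma_u=\nabla D_u=u^{-1}\operatorname{Cov}(Y\mid x).$$
We call $u$ the *level*. These are variance exploding (VE) coordinates. The variance preserving (VP) process is a rescaling of them.

### 2.2 BACKWARD PROCESS

The reverse SDE has drift $s_u$ and unit diffusion as $u$ decreases. The probability flow $dx/du=-s_u(x)/2$ has the same marginals $p_u$ (Song et al., 2021). A sampler has access only to estimates $\hat s_u$ and $\hat D_u(x)=x+u\hat s_u(x)$.

### 2.3 DISCRETIZATION OF BACKWARD PROCESS

Let $u_k=u_0e^{-kh}$ and $\Delta_k=u_{k-1}-u_k$, and let $w_k\sim\mathcal N(0,\Delta_kI)$ be independent. We treat two forms together.

| Form | extrapolated field $f$ | $\kappa$ | $\iota=1-2\kappa$ | first step $\alpha_0$ |
|---|---|---|---|---|
| score | $s$ | $0$ | $1$ | $h$ |
| data | $D$ | $1/2$ | $0$ | $1-e^{-h}$ |

With $\rho=e^{-\kappa h}$ and $\hat f_k=\hat f_{u_k}(\hat x_k)$, the update is
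$$\hat x_{k+1}=\rho^2\hat x_k+u_k^{\iota}\big[\alpha_k\hat f_k+\beta_k(\hat f_k-\hat f_{k-1})\big]+\rho w_{k+1}.\tag{1}$$
The buffer is empty in the first step, so $\beta_0=0$. For $k\ge1$ we require, with a fixed constant $C_0$,
$$|\alpha_k-(1-e^{-h})|\le\iota C_0h^3,\qquad|\beta_k-h/2|\le C_0h^2.\tag{2}$$

The data form with $\beta_k=(1-e^{-h})/2$ is SDE-DPM-Solver++(2M). The score form contains SDE-DPM-2 for both VP and VE processes (Section 5).

We write $\hat q_k$ for the law of $\hat x_k$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $C_0$.

## 3 MAIN RESULTS

### 3.1 RESULT OF SDE-DPM-2

**Assumption 1.** *$M_2=\mathbb E|Y|^2<\infty$.*

**Assumption 2.** *$\sum_{k=0}^{N-1}\Delta_{k+1}\,\mathbb E_{p_{u_k}}|\hat s_{u_k}-s_{u_k}|^2\le\epsilon_{\rm sc}^2$.*

The estimates need not be continuous. Define
$$\Lambda=\log\frac{16u_0}{u_N},\qquad\mathcal C=\int_{u_N/4}^{4u_0}\mathbb E_{p_u}\operatorname{tr}\big(\Sigma_u^2+\Sigma_u^5\big)\frac{du}{u}.$$

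**Theorem 3.1.** *There is $h_0=h_0(C_0)>0$ such that, under Assumptions 1 and 2, every scheme (1)–(2) with $h\le h_0$ satisfies*
$$\mathrm{KL}(p_{u_N}\|\hat q_N)\lesssim\mathrm{KL}(p_{u_0}\|\hat q_0)+\frac{M_2}{u_0}+\epsilon_{\rm sc}^2+h^4(\iota d\Lambda+\mathcal C).$$

**Remark.** For $\hat q_0=\mathcal N(0,u_0I)$, the first term is at most $M_2/(2u_0)$ by convexity. In the data form the dimension then does not appear at all. The integral of $\mathbb E\operatorname{tr}\Sigma_u^2$ is known to give an $O(h)$ bound for first-order samplers (Benton et al., 2024; Wainwright, 2026). Theorem 3.1 shows that one more moment of the same matrix gives order $h^4$ for the buffered solver.

**Corollary 3.2.** *We have $\mathcal C\lesssim\Lambda\mathfrak m$ in each of the following cases.*

*(a) $\mu$ is a mixture of $K$ log-concave distributions, each supported in an affine subspace of dimension at most $r$, where $1\le r\le d$. Here $\mathfrak m=r\log^{10}(2K)$.*

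*(b) For some $L\ge1$ and every $u\in[u_N/4,4u_0]$, we have $\mathbb P_{p_u}(u\|\nabla s_u\|_{\rm op}>L)\le d^{-4}$. Here $\mathfrak m=dL^3$.*

*(c) $\mu$ is a product of arbitrary distributions on blocks of at most $b$ coordinates. Here $\mathfrak m=db^3$.*

*Suppose also that Assumptions 1 and 2 hold, $\epsilon_{\rm sc}\le\epsilon\le1$, $u_0\ge M_2/\epsilon^2$ and $\hat q_0=\mathcal N(0,u_0I)$. Then*
$$N=O\big(\Lambda^{5/4}(\iota d+\mathfrak m)^{1/4}/\sqrt\epsilon\big)$$
*steps give $\mathrm{KL}(p_{u_N}\|\hat q_N)\lesssim\epsilon^2$.*

Case (a) needs no separation, no lower bound on the weights, and no bound on condition numbers. It includes Gaussian mixtures with arbitrary covariances and mixtures of uniform distributions on convex bodies.

For comparison, Theorem 3.1 of Jain & Yin (2026) bounds the discretization error of a three-evaluation sampler by $\tilde O(d^4/N^4)$, provided $N\gtrsim d$ up to logarithms. Case (c) with $b=d$ gives that rate for every distribution. Cases (a) and (b) give small error when $N$ is far below $\sqrt d$, as long as $\log K$ or $L$ is moderate.

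### 3.2 LOWER BOUNDS FOR SDE-DPM-2, EI AND RK-2

By EI we mean (1) with $\alpha_k=1-e^{-h}$ and $\beta_k=0$, or its VP version. RK-2 is the VP Heun scheme of Anonymous (2024), whose predictor contains no noise. Section 5 gives both VP updates.

**Theorem 3.3.** *Let $u_0\ge2u_N$ and $h\le h_0$, with exact scores and $\hat q_0=p_{u_0}$. For each scheme below there is $\lambda\in[0,u_N]$ such that, for $\mu=\mathcal N(0,\lambda I_d)$:*

*(a) $\mathrm{KL}(p_{u_N}\|\hat q_N)\gtrsim dh^4$ for any scheme (1)–(2);*

*(b) $\mathrm{KL}(p_{u_N}\|\hat q_N)\gtrsim dh^2$ for EI and RK-2.*

Since $h\ge(\log2)/N$, error $\epsilon^2$ requires $N\gtrsim d^{1/4}/\sqrt\epsilon$ in (a) and $N\gtrsim\sqrt d/\epsilon$ in (b). For DDPM, a bound of the second kind is due to Jiao et al. (2025).

## 4 PROOF SKETCH

Li & Cai (2024), Jain & Zhang (2025) and Jain & Yin (2026) compare a sampler with a chain that follows the probability flow past the next level and then adds noise. We start from this idea, and from the use of auxiliary processes in KL bounds (Altschuler & Chewi, 2024).

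A Markov chain of this kind cannot follow (1) closely, because the buffer feeds old noise back into the drift. We build a reference process that has this memory and still has the exact marginals.

### 4.1 A REFERENCE PROCESS WITH EXACT MARGINALS

For a tensor field $H$, let $\delta H=-\operatorname{div}H-Hs_u$, acting on the last index. This is the adjoint of $\nabla$ in $L^2(p_u)$. We use two operations that carry $p_u$ to $p_{u'}$.

- The *flow* $\Phi_{u\to u'}$ is the probability flow.
- The *tilted noise* $\Psi^G_{u\to u'}$, for $u'>u$ and a symmetric matrix field $G$, runs
$$dz=-\tfrac12\delta(2\Gamma+\Gamma^2)\,du+(I+\Gamma)\,dW,\qquad\Gamma=\tfrac12\tanh(2h^2G).\tag{3}$$
For $G=0$ it adds Gaussian noise.

Put $\bar u_j=u_j-\rho^2\Delta_j$. Draw $X_0\sim p_{u_0}$, and set $Z_1=\Phi_{u_0\to u_1}X_0$ and $V_1=\Phi_{u_0\to\bar u_1}X_0$. For $j\ge1$ define
$$\begin{aligned}X_j&=V_j+\rho w_j,\\ Z_{j+1}&=\Phi_{u_{j-1}\to u_{j+1}}\Psi^{G_j}_{u_j\to u_{j-1}}Z_j,\\ V_{j+1}&=\Phi_{u_{j-1}\to\bar u_{j+1}}\Psi^{G'_j}_{u_j\to u_{j-1}}Z_j.\end{aligned}\tag{4}$$
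Both tilted noises use the same Brownian motion, whose total increment is $w_j$. These Brownian motions are independent for different $j$, and independent of $X_0$.

Thus $X_j\sim p_{u_j}$ exactly. The hidden chain $Z$ receives the same noise as $X$, but at a different level. This reproduces the leading effect of the buffer. The fields $G_j,G'_j$ will remove the next term.

### 4.2 KL DIVERGENCE DECOMPOSITION

Write $f_k=f_{u_k}(X_k)$ and define the residual
$$R_k=V_{k+1}-\rho^2X_k-u_k^\iota\big[\alpha_kf_k+\beta_k(f_k-f_{k-1})\big].$$

**Proposition 4.1.** *Under Assumption 2,*
$$\mathrm{KL}(p_{u_N}\|\hat q_N)\lesssim\mathrm{KL}(p_{u_0}\|\hat q_0)+\epsilon_{\rm sc}^2+\sum_{k<N}\frac{\mathbb E|R_k|^2}{\Delta_{k+1}}.$$

**Lemma 4.2.** *Under Assumption 1 and for $h\le h_0$, the fields $G_j,G'_j$ can be chosen so that*
$$\sum_{k<N}\frac{\mathbb E|R_k|^2}{\Delta_{k+1}}\lesssim\frac{M_2}{u_0}+h^4(\iota d\Lambda+\mathcal C).$$

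These two statements give Theorem 3.1. Lemma 4.2 rests on a stochastic Taylor expansion in which every remainder is evaluated under an exact marginal (Lemma B.4). The remainders contain up to five derivatives of $\log p_u$. Energy identities bound their integrals over $u$ by the posterior covariance alone (Lemma B.1).

## 5 DISCUSSION OF VP AND VE SAMPLERS

For the VE process, linear extrapolation of the score gives $\alpha_k=1-e^{-h}$ and $u_k\beta_k=\Delta_{k+1}^2/(2\Delta_k)$. These satisfy (2).

The VP process at forward time $t$ has $u=e^{2t}-1$, state $e^{-t}x$ and score $e^ts_u$. Let $t$ correspond to $u_k$. Let $\tau$ and $\tau'$ be the current and previous step lengths in $t$. Then
$$e^{2t}(1-e^{-2\tau})=\Delta_{k+1},\qquad\tau\le h/2,\qquad\tau'/\tau=1+O(h).$$
In VP variables, the buffered SDE-DPM-2 update is
$$x^+=e^\tau x+2(e^\tau-1)\hat s+2(e^\tau-\tau-1)\frac{\hat s-\hat s^{\rm prev}}{\tau'}+\sqrt{e^{2\tau}-1}\,\xi.$$
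Multiply by $e^{t-\tau}$ and put $\theta=2e^{-\tau}(e^\tau-\tau-1)/\tau'$. This gives the score form of (1), with
$$\begin{aligned}u_k\beta_k&=e^{2t+\tau'}\theta=\tfrac12\Delta_{k+1}(1+O(h)),\\ u_k\alpha_k&=e^{2t}\big[2(1-e^{-\tau})-\theta(e^{\tau'}-1)\big]=\Delta_{k+1}(1+O(h^2)).\end{aligned}$$
So (2) holds with an absolute $C_0$. The standard normal initialization costs at most $(M_2+d)/(2u_0)$ in KL.

The VP version of EI omits the difference quotient. With drift $F(x)=x+2\hat s(x)$, RK-2 is
$$x^+=x+\tfrac\tau2\big[F(x)+F^{\rm next}(x+\tau F(x))\big]+\sqrt{2\tau}\,\xi.$$

## 6 CONCLUSION AND DISCUSSION

On a geometric grid with early stopping, the KL discretization error of the buffered solvers has order four. Its constant is controlled by two moments of the posterior covariance, plus $d$ in the score form. For log-concave mixtures this gives the sharp complexity $d^{1/4}/\sqrt\epsilon$, up to logarithms.

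We have not shown that the powers of $L$ and $\log K$ are optimal. The lower bounds concern the stated schemes and grids, not all algorithms. The polynomial dependence on $\epsilon$ is worse than that of rejection samplers.

## A COMPARISON WITH OTHER SOLVERS

The table lists score evaluations for total variation error $\epsilon$, up to logarithms. Each row assumes a high-probability Lipschitz condition in operator norm with constant $L\le d$. The precise conditions differ between papers.

| Sampler | Evaluations |
|---|---|
| DDPM (Jiao et al., 2025) | $\min\{d,\sqrt d\,L\}/\epsilon$ |
| Randomized midpoint (Jiao & Li, 2024) | $\min\{d^{2/3}L^{1/3},d^{1/3}L\}/\epsilon^{2/3}$ |
| Rejection sampling (Chen et al., 2026) | $\sqrt{dL}$ |
| Scheme (1) (Corollary 3.2) | $d^{1/4}L^{3/4}/\sqrt\epsilon$ |

Chen et al. (2026) also give bounds in terms of intrinsic dimension. For Gaussian mixtures with a common isotropic covariance, Li et al. (2025) obtain a dimension-free bound for DDPM.

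## B USEFUL LEMMAS

We write $|\cdot|$ for the Frobenius norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Fields are evaluated under $p_u$, and in this appendix a prime means $d/du$. For random matrices, $\|H\|_q=(\mathbb E\operatorname{tr}(H^\top H)^{q/2})^{1/q}$. These norms satisfy Hölder's inequality. A scalar 1-Lipschitz function acts on symmetric matrices as a 1-Lipschitz map in $|\cdot|$.

Every derivative of $\log p_u$ is a polynomial in conditional moments of $\xi$. It has polynomial growth and lies in every $L^q(p_u)$, locally uniformly in $u>0$. This justifies the differentiations and integrations by parts below.

Let $A=\nabla s=(\Sigma-I)/u\succeq-I/u$. For a vector field $H$, integration by parts gives $\mathbb E(\delta H)^2=\mathbb E\operatorname{tr}((\nabla H)^2)-\mathbb EH^\top AH$. Hence, for tensor fields,
$$\|\delta H\|^2\le\|\nabla H\|^2+\|H\|^2/u.\tag{5}$$

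Define
$$\mathsf N=\partial_u+\tfrac12\Delta,\qquad\mathsf F=\mathsf N+\tfrac12\delta\nabla=\partial_u-\tfrac12s\cdot\nabla,\qquad\mathsf K=\mathsf N+\delta\nabla.$$
Then $(\mathbb Eg)'=\mathbb E\mathsf Ng=\mathbb E\mathsf Kg$. The product rule for $\mathsf N$ has the extra term $+\nabla g_1\cdot\nabla g_2$, and that for $\mathsf K$ has $-\nabla g_1\cdot\nabla g_2$. The heat equation gives $\mathsf Ks=\mathsf KD=0$. Direct differentiation then gives
$$\mathsf N\nabla=\nabla\mathsf N,\qquad\mathsf K\nabla g=\nabla\mathsf Kg+(\nabla g)A,\qquad\mathsf K\delta=\delta\mathsf K.$$

For $f=s$ or $f=D$, set
$$J=\nabla f,\quad T=\nabla J,\quad Q=\nabla T,\quad a=\mathsf Nf,\quad S=\nabla a,\quad B=JA.$$
All these tensors are symmetric. We have $B=J^2$ in the score form and $B=(J^2-J)/u$ in the data form. The rules above give
$$\begin{gathered}a=-\delta J,\quad\mathsf Ff=a/2,\quad\mathsf NJ=S,\quad\mathsf KJ=B,\quad\mathsf FJ=(S+B)/2,\quad S=B-\delta T,\\ \mathsf Ka=-\delta B,\quad\mathsf Na=-\delta(B+S),\quad\mathsf Fa=-\delta(B+S/2),\\ \mathsf NT=\nabla S,\quad\mathsf FT=\nabla S+\tfrac12\delta Q.\end{gathered}\tag{6}$$

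Write $T_i=\partial_iJ$, $M=\sum_iT_i^2$ and $|JT|^2=\sum_i|JT_i|^2$. For $u\in[1/4,4]$ define
$$m(u)=\|J\|^2+\|J\|_5^5,$$
$$\mathcal E(u)=\iota d+m(u)+\|T\|^2+\|JT\|^2+\|Q\|^2+\|\nabla Q\|^2+\|\nabla S\|^2.$$
Note that $|\nabla B|\lesssim|T|+|JT|$. By (5), every field in (6) has squared $L^2$ norm $\lesssim\mathcal E(u)$.

**Lemma B.1.** $\displaystyle\int_{1/2}^2\mathcal E\,du\lesssim\int_{1/4}^4\big(\iota d+\mathbb E\operatorname{tr}(\Sigma^2+\Sigma^5)\big)du.$

*Proof.* The integrand on the right bounds $m$ up to a constant. We derive four successive estimates. Each is integrated against a smooth cutoff, with derivatives in $u$ moved onto the cutoff. The cutoffs are supported in successively smaller intervals between $[1/4,4]$ and $[1/2,2]$.

*Step 1.* As in stochastic localization (Eldan, 2013), we differentiate traces of powers. Using $\mathsf K$,
$$(\|J\|^2)'=2\mathbb E\operatorname{tr}JB-\|T\|^2,$$
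$$(\mathbb E\operatorname{tr}J^4)'=4\mathbb E\operatorname{tr}J^3B-\mathbb E\sum_i\operatorname{tr}\big(4J^2T_i^2+2JT_iJT_i\big).$$
Since $|\operatorname{tr}JT_iJT_i|\le|JT_i|^2$, the last expectation is at least $2\|JT\|^2$. The terms containing $B$ are $O(m)$. This bounds the integral of $m_1:=m+\|T\|^2+\|JT\|^2$.

*Step 2.* We have $(\|T\|^2)'=2\langle T,\nabla B+TA\rangle-\|Q\|^2$, and the inner product is $O(m_1)$. This bounds the integral of $\|Q\|^2$. It also bounds that of $\|S\|^2\lesssim m_1+\|Q\|^2$.

*Step 3.* Since $\mathsf KS=-\nabla\delta B+SA$,
$$\|\nabla S\|^2=-(\|S\|^2)'-2\langle\delta S,\delta B\rangle+2\mathbb E\operatorname{tr}AS^2.$$
In both forms, $\operatorname{tr}AS^2\le u^{-2\kappa}\operatorname{tr}JS^2$. Substitute $B-\delta T$ for one factor $S$ and integrate by parts:
$$\mathbb E\operatorname{tr}JS^2=\mathbb E\operatorname{tr}JBS-\mathbb E\operatorname{tr}MS-\tfrac12\langle\nabla(J^2),\nabla S\rangle.$$
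To eliminate $M$, use $\mathsf K(J^2)=2JB-M$. It gives
$$(\mathbb E\operatorname{tr}J^2S)'=3\mathbb E\operatorname{tr}JBS-\mathbb E\operatorname{tr}MS-\langle\delta(J^2),\delta B\rangle-\langle\nabla(J^2),\nabla S\rangle.$$
Subtracting,
$$\mathbb E\operatorname{tr}JS^2=(\mathbb E\operatorname{tr}J^2S)'-2\mathbb E\operatorname{tr}JBS+\langle\delta(J^2),\delta B\rangle+\tfrac12\langle\nabla(J^2),\nabla S\rangle.$$
Moreover, $\mathbb E\operatorname{tr}JBS=\mathbb E\operatorname{tr}JB^2-\langle\nabla(JB),T\rangle=O(m_1)$. By (5) and Young's inequality,
$$\tfrac12\|\nabla S\|^2\le-(\|S\|^2)'+2u^{-2\kappa}(\mathbb E\operatorname{tr}J^2S)'+O(m_1+\|S\|^2).$$
Since $|\mathbb E\operatorname{tr}J^2S|\lesssim m+\|S\|^2$, this bounds the integral of $\|\nabla S\|^2$.

*Step 4.* From $\mathsf NQ=\nabla^2S$ we get $(\|Q\|^2)'=\|\nabla Q\|^2+2\langle\delta Q,\nabla S\rangle$. With (5), this bounds the integral of $\|\nabla Q\|^2$. ∎

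**Lemma B.2.** *For $H\in\{J,B,S\}$ and $u\in[1/4,4]$, we have $\|H\|_{5/2}^{5/2}\lesssim\mathcal E(u)$.*

*Proof.* Only $S$ needs an argument. Let $\psi(x)=x(1+x^2)^{1/4}$, $U=(I+S^2)^{1/2}$ and $\zeta=\mathbb E\operatorname{tr}S\psi(S)\ge\|S\|_{5/2}^{5/2}$. By (6),
$$\zeta=\langle B,\psi(S)\rangle-\langle T,\nabla\psi(S)\rangle.$$
We have $|\psi(x)-x|\le|x|^{3/2}$. In an eigenbasis of $S$, the derivative of $\psi$ multiplies entry $(j,l)$ by a divided difference of size $\lesssim U_{jj}^{1/2}+U_{ll}^{1/2}$. Therefore
$$\zeta\lesssim\mathcal E+\mathcal E^{2/5}\zeta^{3/5}+\|\nabla S\|\,(\mathbb E\operatorname{tr}UM)^{1/2}.$$
Another integration by parts gives
$$\mathbb E\operatorname{tr}UM=\mathbb E\operatorname{tr}\big(U(B-S)J\big)-\sum_i\mathbb E\operatorname{tr}\big((\partial_iU)T_iJ\big).$$
Since $|\nabla U|\le|\nabla S|$ and $\|U-I\|_{5/2}\le\zeta^{2/5}$, this is $\lesssim\mathcal E+\mathcal E^{3/5}\zeta^{2/5}+\mathcal E^{1/5}\zeta^{4/5}$. Young's inequality now gives $\zeta\lesssim\mathcal E$. ∎

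From now on, the field in (3) is $G=c_1S+c_2B+c_3J$ with deterministic constants $c_i$.

**Lemma B.3.** *Started from $p_u$, the flow and the process (3) do not explode, and they have marginal $p_{u'}$ at each level $u'$. Along (3), every smooth field $g$ with square-integrable derivatives has increment*
$$\int\mathsf Ng\,du+\int\nabla g\,dW+r,\qquad\|r\|^2\lesssim\int\|(\nabla g)\Gamma\|^2du.\tag{7}$$
*The increment also equals $\int\mathsf Fg\,du+\tilde r$, with $\|\tilde r\|^2\lesssim\int\|\nabla g\|^2du$.*

*Proof.* Let $\Xi=2\Gamma+\Gamma^2$. The space-time generator of (3) is $\mathsf Lg=\mathsf Ng-\frac12\delta((\nabla g)\Xi)$. Since $\mathbb E\,\delta(\cdot)=0$, the family $p_u$ solves its Fokker–Planck equation.

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it in space and time, is the marginal flow of a solution of the martingale problem. Our coefficients are integrable and locally Lipschitz. Pathwise uniqueness therefore gives a nonexploding strong solution with these marginals. The same argument applies to the flow, in either direction.

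Next we prove an inequality of the type of Kipnis & Varadhan (1986). For smooth $H$,
$$\Big\|\int\delta H(z_u)\,du\Big\|^2\le16\int\|H\|^2du.\tag{8}$$
It suffices to treat vector fields. On a ball, solve the uniformly parabolic equation $\mathsf Lv=-\delta H$ with zero terminal and boundary values. Let $\Theta$ be the sum of $\int v^2p$ at the initial level and $\iint|(I+\Gamma)\nabla v|^2p$, both over the ball.

Integrate $\mathsf L(v^2)$ against $p$. Since $I+\Gamma\succeq I/2$, this gives
$$\Theta=2\iint\nabla v\cdot H\,p\le4\Theta^{1/2}\Big(\int\|H\|^2du\Big)^{1/2}.$$
By Itô's formula for $v$, the integral of $\delta H$ up to the exit from the ball has second moment at most $\Theta$. Enlarging the ball and applying Fatou's lemma proves (8).

Now (7) follows from Itô's formula and (8) with $H=(\nabla g)\Xi$. The last claim follows from (8) with $H=\nabla g$. ∎

For the next lemma, fix $k$ and rescale space so that $u_k=1$. Put
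$$\mathcal E_k=h^{-1}\int_{1-2h}^{1+6h}\mathcal E\,du,$$
and choose $u_*\in[1+5h,1+6h]$ with $\mathcal E(u_*)\le\mathcal E_k$. Write $\mathbf O(q)$ for a random tensor with $L^2$ norm $\lesssim h^q\mathcal E_k^{1/2}$.

A *path* starts at $z_*\sim p_{u_*}$ and consists of at most eight flow or noise segments, subject to three conditions:

- Its levels are deterministic and lie in $[1-2h,u_*]$.
- Its noise segments stay below level $1+4h$ and have $|c_i|\lesssim1$.
- Their Brownian motions are independent of each other and of $z_*$.

Along a path, let $W$ be the accumulated Brownian increment and $n$ its variance. Let $\varphi$ be the net change of level on flow segments, so that $u=u_*+n+\varphi$. A star marks evaluation at $(u_*,z_*)$. With $\mathrm{He}_j(W,n)$ the Hermite tensors of variance $n$, set
$$\Pi(W,n)=f_*+J_*W+\tfrac12T_*[\mathrm{He}_2(W,n)]+\tfrac16Q_*[\mathrm{He}_3(W,n)].$$

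**Lemma B.4.** *At every point of a path,*
$$f=\Pi(W,n)+(n+\varphi/2)(a_*+S_*W)+\tfrac12B_*\int\varphi\,dW+\mathbf O(2).\tag{9}$$
*A noise segment with Brownian increment $w$ moves the position by*
$$w+h^2G_*w+\mathbf O(3).\tag{10}$$

*Proof.* Write $\mathcal E^+=\mathcal E_k+\mathcal E(u)$. Its integral along a path is $\lesssim h\mathcal E_k$.

*Step 1: continuity.* We claim that, along a path,
$$\|H-H_*\|^2\lesssim h\mathcal E^+\qquad\text{for }H\in\{J,S,Q,B\}.\tag{11}$$
For $J$ this follows from (6) and (7).

Next let $H=\nabla g$ with $g\in\{a,T\}$. Define $\bar H_u(x)=\mathbb EH_{u_*}(x+\sqrt{u_*-u}\,\xi)$, so that $\mathsf N\bar H=0$. The difference $e=H-\bar H$ vanishes at $u_*$. By (5),
$$(\|e\|^2)'=\|\nabla e\|^2+2\langle\delta e,\mathsf Ng\rangle\ge-O(\|e\|^2+\|\mathsf Ng\|^2).$$
Gronwall's inequality gives $H-\bar H=\mathbf O(1/2)$. Also,
$$\|\nabla\bar H_u\|^2+\int_u^{u_*}\|\nabla^2\bar H\|^2=\|\nabla H_{u_*}\|^2\le\mathcal E_k.$$
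On noise segments, (7) shows that the increments of $\bar H$ are $\mathbf O(1/2)$. On flow segments the same follows from $\mathsf F\bar H=\frac12\delta\nabla\bar H$, (5) and Cauchy–Schwarz. This proves (11) for $S$ and $Q$.

Finally, $\mathsf FB=u^{-2\kappa}(J\,\mathsf FJ+(\mathsf FJ)J)$ up to a field with squared $L^2$ norm $\lesssim\mathcal E$. By the last claim of Lemma B.3 and by Lemma B.2, $B-B_*=U+\mathbf O(1/2)$, where
$$\|U\|_{5/3}\lesssim\int\|J\|_5\|\mathsf FJ\|_{5/2}\,|du|\lesssim h\mathcal E_k^{3/5}.$$
Pair this identity with $B-B_*$, and use $\|B-B_*\|_{5/2}\lesssim(\mathcal E^+)^{2/5}$. This proves (11) for $B$.

*Step 2: the tilt.* We claim that, on noise segments,
$$\|J\Gamma\|^2\lesssim h^3\mathcal E^+,\qquad\|T\Gamma\|^2\lesssim h^2\mathcal E^+,\qquad\|Q\Gamma\|^2+\|S\Gamma\|^2\lesssim h\mathcal E^+.\tag{12}$$
Lemma B.2 and $\|\Gamma\|_{\rm op}\le1/2$ give $\|\Gamma\|_q^q\lesssim h^5\mathcal E$ for $q\ge5/2$. The bounds for $J$ and $S$ follow from
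$$\|J\Gamma\|\le\|J\|_5\|\Gamma\|_{10/3},\qquad\|S\Gamma\|\le\|S\|_{5/2}\|\Gamma\|_{10}.$$

For $T$ and $Q$, use the heat averages $\bar T=\nabla\bar J$ and $\bar Q=\nabla^2\bar J$. Since $u_*-u\ge h$, Bessel's inequality for Hermite polynomials gives, for $j=1,2$,
$$|\Gamma(x)\nabla^j\bar J(x)|^2\le j!\,h^{-j}\,\mathbb E_\xi\big|\Gamma(x)J_{u_*}(x+\sqrt{u_*-u}\,\xi)\big|^2.$$
By symmetry, it does not matter on which index $\Gamma$ acts. By Hölder's inequality, the right side has mean $\lesssim h^{3-j}\mathcal E^+$. Step 1 gives $Q-\bar Q=\mathbf O(1/2)$. Also $\|T-\bar T\|\le\int_u^{u_*}\|\mathsf NT\|$, so $T-\bar T=\mathbf O(1)$. This proves (12).

*Step 3: expansion.* Integrate $\mathsf Fg$ on flow segments and use (7) on noise segments. With (6), (11) and (12), the choices $g=a$ and $g=T$ give
$$a=a_*+S_*W+\mathbf O(1),\qquad T=T_*+Q_*W+\mathbf O(1).$$
The choice $g=J$ then gives
$$J=J_*+T_*W+\tfrac12Q_*[\mathrm{He}_2(W,n)]+(n+\varphi/2)S_*+\tfrac12\varphi B_*+\mathbf O(3/2).$$
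The choice $g=f$ gives $f=f_*+\int a\,d(n+\varphi/2)+\int J\,dW+\mathbf O(2)$. Substituting the expansions of $a$ and $J$ yields (9).

*Step 4: displacement.* By (5), $\|\delta\Xi\|\lesssim h^2(\|G\|+\|\nabla G\|)$. So the drift in (3) contributes $\mathbf O(3)$. Since $|\frac12\tanh2x-x|^2\lesssim|x|^{5/2}$, we have $\|\Gamma-h^2G\|^2\lesssim h^5\mathcal E$. With (11), this gives $\int\Gamma\,dW=h^2G_*w+\mathbf O(3)$. ∎

## C PROOFS FOR THE MAIN THEOREMS

### C.1 PROOF OF THEOREM 3.1

**Proof of Proposition 4.1.** Given $X_0$ and the first $k$ Brownian motions, $X_{k+1}$ has law $\mathcal N(V_{k+1},\rho^2\Delta_{k+1}I)$. The transition (1) has the same covariance. Let $\hat V_{k+1}$ be its mean, evaluated at $(X_k,X_{k-1})$. Data processing, the chain rule and convexity of KL give
$$\mathrm{KL}(p_{u_N}\|\hat q_N)\le\mathrm{KL}(p_{u_0}\|\hat q_0)+\sum_{k<N}\frac{\mathbb E|V_{k+1}-\hat V_{k+1}|^2}{2\rho^2\Delta_{k+1}}.$$
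The difference $V_{k+1}-\hat V_{k+1}$ is $R_k$ plus the score errors at $X_k$ and $X_{k-1}$, with coefficients $O(\Delta_{k+1})$. Since $X_j\sim p_{u_j}$, Assumption 2 bounds their contribution. ∎

**Proof of Lemma 4.2.** Fix $k$ and rescale so that $u_k=1$. Obtain $z_*$ by flowing $Z_{k-2}$ to level $u_*$. If $k\le2$, use $X_0$ instead, and read $w_j$ and $\Delta_j$ as zero for $j\le0$. For small $h$, each of $X_{k-1}$, $X_k$, $V_k$, $Z_k$ and $V_{k+1}$ that is defined lies on a path from $z_*$.

*Step 1: positions.* Let $k\ge1$. For a point $x$ at level $u$, put $y=x/u^\kappa$. Along the flow, $dy/du=-\frac12u^{-3\kappa}f$. Untilted noise number $j$ acts as $y\mapsto\rho y+w_j/u_{j-1}^\kappa$, whether it starts from $Z_j$ or from $V_j$.

Define
$$\mathcal I=\tfrac12\int_{\bar u_{k+1}}^{u_{k-1}}u^{-3\kappa}f\,du,\qquad\mathcal I^-=\tfrac12\int_{\bar u_k}^{u_k}u^{-3\kappa}f\,du,$$
along the flow segments ending at $V_{k+1}$ and $V_k$, respectively.

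The explicit terms in (9) do not depend on the tilts. So the flows leading to $Z_k$ and to $V_k$ have the same increment in $y$ down to level $u_k$, up to $\mathbf O(3)$. By (10),
$$y(V_k)-y(Z_k)=\mathcal I^-+h^2(G'_{k-1}-G_{k-1})_*w_{k-1}+\mathbf O(3).$$
Next,
$$X_k=\rho y(V_k)+w_k/u_{k-1}^\kappa,$$
$$y(V_{k+1})=\rho y(Z_k)+w_k/u_{k-1}^\kappa+\mathcal I+h^2(G'_k)_*w_k+\mathbf O(3).$$
Since $V_{k+1}=\rho^2y(V_{k+1})$, these combine to
$$V_{k+1}-\rho^2X_k=\rho^2(\mathcal I-\rho\mathcal I^-)+h^2(G'_k)_*w_k+h^2(G_{k-1}-G'_{k-1})_*w_{k-1}+\mathbf O(3).\tag{13}$$

*Step 2: cancellation.* Call a vector *removable* if it is a linear combination of $S_*w_j$, $B_*w_j$ and $J_*w_j$ for $j\in\{k-1,k\}$, with bounded deterministic coefficients that do not depend on the tilts. We use two relations:

- $\approx$ is equality up to $\mathbf O(2)$ and $h$ times a removable vector;
- $\equiv$ is equality up to $\mathbf O(3)$ and $h^2$ times a removable vector.

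Let $W_j=\sum_{i=k-2}^jw_i$, $n_j=\sum_{i=k-2}^j\Delta_i$ and $\hat a=a_*+S_*w_{k-2}$. Set
$$P_j=\Pi(W_j,n_j)+\tfrac12(n_j+1-u_*)\hat a+\tfrac12(u_{k-2}-u_*)B_*w_{k-2}.$$
Let $j\in\{k-1,k\}$. Since $n+\varphi/2=(n+u-u_*)/2$, equation (9) shows that on the flow following noise $j$,
$$f\approx P_j+\tfrac12(u-1)\hat a.$$
The same formula holds at $X_j$, with $u=u_j$. Indeed, replacing $w_j$ by $\rho w_j$ changes $n$ by $O(h^2)$ and changes $\Pi$ by $(\rho-1)J_*w_j+\mathbf O(2)$.

Also, $P_k-P_{k-1}=J_*w_k+\mathbf O(1)$. So an $O(h^2)$ change in the coefficient of $P_k-P_{k-1}$ does not affect $\equiv$. In the score form, $\|s_u\|^2\le d/u$ gives $P_k=\mathbf O(0)$. Hence (2) yields, in both forms,
$$\alpha_kf_k+\beta_k(f_k-f_{k-1})\equiv(1-e^{-h})P_k+\tfrac h2(P_k-P_{k-1})-\tfrac{h^2}4\hat a.\tag{14}$$

Let $\omega$ and $\omega^-$ be the integrals $\mathcal I$ and $\mathcal I^-$ with $f$ replaced by $1$.

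- In the score form, $\omega=\frac12\Delta_k+\Delta_{k+1}$ and $\omega^-=\frac12\Delta_k$.
- In the data form, $\omega=e^h-e^{-h/2}$ and $\omega^-=e^{h/2}-1$.

In both, $\rho^2(\omega-\rho\omega^-)=1-e^{-h}$ exactly, and $\rho^3\omega^-=h/2+O(h^2)$. Up to $O(h^2)$, the ranges of integration are $[1-2h,1+h]$ and $[1-h,1]$. Therefore
$$\mathcal I\equiv\omega P_k-\tfrac38h^2\hat a,\qquad\mathcal I^-\equiv\omega^-P_{k-1}-\tfrac18h^2\hat a.$$
It follows that $\rho^2(\mathcal I-\rho\mathcal I^-)$ is also $\equiv$ to the right side of (14).

*Step 3: choice of the tilts.* By (13) and Step 2,
$$R_k=h^2(G'_k-H_k)_*w_k+h^2(G_{k-1}-G'_{k-1}-H^-_k)_*w_{k-1}+\mathbf O(3).$$
Here $H_k$ and $H_k^-$ are combinations of $S,B,J$ whose coefficients are bounded, deterministic and independent of the tilts. Choose
$$G'_k=H_k,\qquad G_{k-1}=H_{k-1}+H_k^-.$$
Passing between the normalizations of neighboring steps changes the coefficients by bounded factors. So all tilts meet the conditions of Lemma B.4, and $R_k=\mathbf O(3)$ for $k\ge1$.

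*Step 4: the first step.* For $k=0$ there is no noise before $V_1$, and $f=P_0+\frac12(u-1)a_*+\mathbf O(2)$ along the flow. Integration gives
$$V_1-\rho^2X_0=(1-e^{-h})P_0-\tfrac12h^2a_*+\mathbf O(3).$$
By the choice of $\alpha_0$, we get $R_0=-\frac12h^2(a_*+\iota P_0)+\mathbf O(3)$.

In both forms, the same expansion shows that $D=x+us$ changes by $\frac12(u_1-1)(a_*+\iota P_0)+\mathbf O(2)$ between levels $1$ and $u_1$. In the present units, Jensen's inequality gives $\|D_u\|^2\le M_2/u_0$ at every level. Hence $\|R_0\|^2\lesssim h^2M_2/u_0+h^6\mathcal E_0$.

*Step 5: summation.* The ratio $\mathbb E|R_k|^2/\Delta_{k+1}$ is unchanged by rescaling. Apart from the term $hM_2/u_0$ at $k=0$, it is
$$\lesssim h^5\mathcal E_k=h^4\int_{1-2h}^{1+6h}\mathcal E\,du.$$
Group the steps according to $u_k\in[v,3v/2)$, with $v=(3/2)^ju_N$. Normalizing $v$ to $1$ instead of $u_k$ changes each term of $\mathcal E$ by a bounded factor. The windows in one group then lie in $[1/2,2]$ and have bounded overlap.

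By Lemma B.1, one group contributes at most a constant times
$$h^4\int_{v/4}^{4v}\big(\iota d+\mathbb E\operatorname{tr}(\Sigma_u^2+\Sigma_u^5)\big)\frac{du}u.$$
These intervals also have bounded overlap. Summing proves Lemma 4.2, and with it Theorem 3.1. ∎

### C.2 PROOF OF THEOREM 3.3

Normalize $u_N=1$, so that $\lambda\in[0,1]$. The coordinates are independent, and we consider one of them. Put $v_k=\lambda+u_k$ and $y=y_k=u_k/v_k\in[1/2,1]$. Write $r_k=\operatorname{Var}\hat x_k=v_k(1+e_k)$. When $|e_N|\le1/2$, the KL divergence is of order $de_N^2$.

**(a)** Let $g=2\kappa-y$ and $q=(1+y(e^h-1))^{-1}$. The update is
$$\hat x_{k+1}=c\hat x_k-b(\hat x_k-\hat x_{k-1})+\rho w_{k+1},$$
with $b=-\beta_kgq$ and $c=\rho^2+\alpha_kg+\beta_kg(1-q)$. For $\eta_k=\operatorname{Var}(\hat x_k-\hat x_{k-1})$, this gives
$$\begin{aligned}r_{k+1}&=c^2r_k-cb(r_k-r_{k-1})-(c-b)b\,\eta_k+\rho^2\Delta_{k+1},\\ \eta_{k+1}&=(c-1)^2r_k-(c-1)b(r_k-r_{k-1}+\eta_k)+b^2\eta_k+\rho^2\Delta_{k+1}.\end{aligned}$$

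The first step gives $e_1=h^2y_0(y_0-1)+O(h^3)$. As long as $|e_j|\le h$ for $j\le k$, the second recursion gives $\eta_k=\rho^2\Delta_k+(y^2h^2+O(h^3))v_k$. Insert this into the first. The terms of order $h$ and $h^2$ that do not contain $e$ cancel, leaving
$$e_{k+1}=\frac{v_{k+1}}{v_k}e_k-b(e_k-e_{k-1})+h^3\big(\tfrac74y^3+c_{2,k}y^2+c_{1,k}y\big)+O\big(h^4+h^2|e_k|+h^2|e_{k-1}|\big).$$
The numbers $c_{i,k}$ are bounded and independent of $\lambda$.

To verify the coefficient $7/4$, put $z=yh$ and retain only powers of $z$. At $e=0$, the four terms of $r_{k+1}/v_k$ are
$$1-2z+2z^3,\qquad\tfrac12z^2-z^3,\qquad-\tfrac12z^2+\tfrac34z^3,\qquad z,$$
whereas $v_{k+1}/v_k$ is $1-z$.

Since $v_{k+1}/v_k\le1-h/3$, induction gives $e_k=O(h^2)$ for all $k$, and $e_k-e_{k-1}=O(h^3)$ for $k\ge2$. Divide the recursion by $v_{k+1}$ and sum. Uniformly in $u_0$, we obtain $e_N=h^2(1+\lambda)\phi(\lambda)+O(h^3)$, where
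$$\phi(\lambda)=\int_1^{u_0}\Big(\frac{7u^2}{4(\lambda+u)^4}+\frac{c_2(u)u}{(\lambda+u)^3}+\frac{c_1(u)}{(\lambda+u)^2}\Big)du-\frac{\lambda u_0}{(\lambda+u_0)^3}$$
and $c_1,c_2$ are bounded step functions.

We claim that $\sup_{[0,1]}|\phi|\gtrsim1$, uniformly over such functions and over $u_0\ge2$. Otherwise take a sequence along which the supremum tends to zero. Pass to weak-* limits of $c_1,c_2$ and to a limit of $u_0$ in $[2,\infty]$.

The limiting $\phi$ is analytic on $(-1,\infty)$ and vanishes on $[0,1]$, so it vanishes identically. But as $\lambda\downarrow-1$, its first term has order $(1+\lambda)^{-3}$, and the others are $O((1+\lambda)^{-2})$. This contradiction proves the claim. Part (a) follows for small $h_0$.

**(b)** In VE coordinates, each of these schemes multiplies $\hat x_k$ by $1-yh+\gamma_kyh^2+O(h^3)$. It then adds noise of variance $u_k(h+\tilde\gamma_kh^2)$. The numbers $\gamma_k,\tilde\gamma_k$ are bounded and independent of $\lambda$.

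For EI this is immediate. For RK-2, substitution in Section 5 gives the multiplier $1-2\tau e^{2t-\tau}/v_k+O(h^3)$ and the variance $2\tau e^{2(t-\tau)}$, which have this form.

It follows that $e_k=O(h)$ and
$$e_{k+1}=\frac{v_{k+1}}{v_k}e_k+h^2(y^2+c_{1,k}y)+O(h^3).$$
Hence
$$e_N=h(1+\lambda)\int_1^{u_0}\Big(\frac u{(\lambda+u)^3}+\frac{c_1(u)}{(\lambda+u)^2}\Big)du+O(h^2).$$
The same compactness argument gives $|e_N|\gtrsim h$ for some $\lambda$. ∎

## D DISCUSSION OF THE COVARIANCE INTEGRAL

We prove the three bounds on $\mathcal C$ in Corollary 3.2. The step count then follows from Theorem 3.1 and $h\le\Lambda/N$.

### D.1 LIPSCHITZ SCORES AND PRODUCTS

Since $\mathsf K(u\Sigma)=\Sigma^2$, we have $(u\,\mathbb E\operatorname{tr}\Sigma)'=\mathbb E\operatorname{tr}\Sigma^2$. Also $\operatorname{tr}\Sigma\le\mathbb E[|\xi|^2\mid x]$, whose mean is $d$. As in Benton et al. (2024), integration by parts gives
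$$\int_{u_N/4}^{4u_0}\mathbb E\operatorname{tr}\Sigma^2\,\frac{du}u\le d(1+\Lambda).$$
By Jensen's inequality and the $\chi^2$ tail bound,
$$\mathbb E\big[(\operatorname{tr}\Sigma)^5;\ \operatorname{tr}\Sigma>4d\big]\le32\,\mathbb E(|\xi|^2-2d)_+^5\lesssim1.$$

In case (b), it follows that
$$\mathbb E\operatorname{tr}\Sigma^5\le(L+1)^3\,\mathbb E\operatorname{tr}\Sigma^2+(4d)^5d^{-4}+O(1).$$
Hence $\mathcal C\lesssim dL^3\Lambda$.

For arbitrary data, $\mathbb E\operatorname{tr}\Sigma^5\le(4d)^3\,\mathbb E\operatorname{tr}\Sigma^2+O(1)$, so $\mathcal C\lesssim d^4\Lambda$. The integral $\mathcal C$ is additive over independent blocks, which proves (c). ∎

### D.2 LOG-CONCAVE MIXTURES

We use standard facts (see Bakry et al., 2014). A 1-strongly log-concave measure has Poincaré constant at most 1. Under it, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

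By scaling, take $u=1$. Component $i$ has weight $\pi_i$, smoothed density $p^i$, denoiser $D^i$, posterior covariance $\Sigma^i$ and posterior weight $\omega_i(x)$. Its posterior is 1-strongly log-concave on an affine space of dimension at most $r$. So $0\preceq\Sigma^i\preceq I$ and $\operatorname{tr}\Sigma^i\le r$.

The law of total covariance gives
$$\Sigma=\sum_i\omega_i\Sigma^i+\tfrac12\sum_{i,j}\omega_i\omega_j(D^i-D^j)(D^i-D^j)^\top.$$
By Jensen's inequality,
$$\operatorname{tr}(\Sigma^2+\Sigma^5)\lesssim r+\sum_{i,j}\omega_i\omega_j|D^i-D^j|^{10}.\tag{15}$$
Fix $i,j$ and let $\ell=\log(p^i/p^j)$. Then $\nabla\ell=D^i-D^j$ and $\|\nabla^2\ell\|_{\rm op}\le1$.

*Step 1: $|\nabla^5\ell|\le48\sqrt r$.* The tensor $\nabla^5\log p^i$ is the fifth cumulant of the posterior of component $i$. Under this posterior, consider the classical Appell polynomials
$$\mathcal A_n(y)=\nabla_\theta^n\big(e^{\theta\cdot y}/\mathbb Ee^{\theta\cdot Y}\big)\big|_{\theta=0}.$$
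They have mean zero for $n\ge1$. For a symmetric $n$-tensor $U$, we have $\nabla(U[\mathcal A_n])=nU[\mathcal A_{n-1}]$. Repeated use of the Poincaré inequality gives $\mathbb E(U[\mathcal A_4])^2\le24^2|U|^2$.

The fifth cumulant evaluated at $(e,U)$ is $\operatorname{Cov}(e\cdot Y,U[\mathcal A_4])$. For a unit vector $e$, this is at most $24|U|$. Summing squares over at most $r$ orthonormal directions $e$ gives $|\nabla^5\log p^i|\le24\sqrt r$.

*Step 2: interpolation.* Let $\nu(dx)=\sqrt{p^ip^j}\,dx$, a measure of mass at most one. Adjoin an observation $y\sim\mathcal N(x,I)$, and let $\nu_y$ be the conditional probability law of $x$. The Hessian of its potential lies between $I$ and $2I$.

Put $b_n=\|\nabla^n\ell\|_{L^2(\nu_y)}$. Integration by parts and the analogue of (5) for $\nu_y$ give
$$b_n^2\le b_{n-1}(b_{n+1}+\sqrt2\,b_n),\qquad1\le n\le4.$$
The sums $\sigma_n=b_0+\dots+b_n$ therefore satisfy $\sigma_n^2\lesssim\sigma_{n-1}\sigma_{n+1}$. Hence $\sigma_1^5\lesssim b_0^4\sigma_5$ and $\sigma_4^5\lesssim b_0\sigma_5^4$. The second bound implies $\sigma_5\lesssim b_0+b_5$. With Step 1,
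$$b_1\lesssim b_0+r^{1/10}b_0^{4/5}.$$

*Step 3: tails.* We have $\int\cosh(\ell/2)\,d\nu=\frac12\int(p^i+p^j)=1$. The function $t\mapsto\cosh(\sqrt t/2)$ is convex. By Jensen's and Markov's inequalities, the set of $y$ with $b_0>t$ has mass at most $2e^{-t/2}$.

For the other $y$, apply Step 2 and the concentration of the 1-Lipschitz function $|\nabla\ell|$ under $\nu_y$. With an absolute constant $C$, this gives
$$\nu\big(|\nabla\ell|>Cr^{1/10}t\big)\le3e^{-t/2},\qquad t\ge1.$$

Finally, $\omega_i\omega_jp_1\le\sqrt{\pi_i\pi_jp^ip^j}$ and $\sum_{i,j}\sqrt{\pi_i\pi_j}\le K$. Under the probability measure $\omega_i\omega_jp_1\,dx$ on triples $(i,j,x)$, it follows that
$$\mathbb P\big(|D^i-D^j|>Cr^{1/10}t\big)\le3Ke^{-t/2},\qquad t\ge1.$$
The tenth moment of $|D^i-D^j|$ is therefore $\lesssim r\log^{10}(2K)$. Inserting this into (15) and integrating over levels proves (a). ∎
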